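\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bA}{\mb A}\newcommand{\bB}{\mb B}\newcommand{\bH}{\mb H}
\newcommand{\bI}{\mb I}\newcommand{\bL}{\mb L}\newcommand{\bN}{\mb N}
\newcommand{\bP}{\mb P}\newcommand{\bQ}{\mb Q}\newcommand{\bU}{\mb U}
\newcommand{\bV}{\mb V}\newcommand{\bW}{\mb W}\newcommand{\bZ}{\mb Z}
\newcommand{\ba}{\mb a}\newcommand{\bb}{\mb b}\newcommand{\be}{\mb e}
\newcommand{\bff}{\mb f}\newcommand{\bh}{\mb h}\newcommand{\bu}{\mb u}
\newcommand{\bv}{\mb v}\newcommand{\bx}{\mb x}\newcommand{\by}{\mb y}
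\newcommand{\bz}{\mb z}
\newcommand{\bfeta}{\bs\eta}\newcommand{\bve}{\bs\varepsilon}
\newcommand{\bSigma}{\bs\Sigma}\newcommand{\bDelta}{\bs\Delta}
\newcommand{\bLambda}{\bs\Lambda}\newcommand{\bOmega}{\bs\Omega}
\newcommand{\bGamma}{\bs\Gamma}\newcommand{\bPi}{\bs\Pi}
\newcommand{\bell}{\bs\ell}
\newcommand{\Cov}{\textnormal{Cov}}\newcommand{\Var}{\textnormal{Var}}
\newcommand{\tr}{\textnormal{tr}}\newcommand{\KL}{\textnormal{KL}}

\begin{document}

\title{The Cost of Many Explanatory Variables in Factor Modeling of High-Dimensional Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies a $p$-dimensional time series made up of a sparse regression on $m$ observed variables, a few serially dependent factors of strength $p^{1-\delta_1}$, and a white noise whose leading eigenvalues are of order $p^{1-\delta_2}$. With $T$ observations and $s^*$ relevant regressors per series, the available theory for estimating the factor loading space requires $s^*\log(pm)=o(T^{1/2}p^{-\delta_1/2})$. We show that this restriction comes from the eigen-analysis of Lasso residuals and not from the model. For sub-Gaussian data with exogenous regressors, we construct an estimator with error of order
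\[
p^{\delta_1/2}T^{-1/2}+p^{\delta_1-\max(\delta_1,\delta_2)/2}\,\frac{s^*\log(pm)}{T}+p^{\delta_1}\Big\{\frac{s^*\log(pm)}{T}\Big\}^2,
\]
without knowledge of $s^*$, $\delta_1$ or $\delta_2$. A matching lower bound shows that this is the minimax rate over approximately sparse coefficients when $m$ is large. In particular, the accuracy attainable with known coefficients can persist until $s^*\log(pm)$ is of order $T^{3/4}p^{-\delta_1/4}$. A simpler estimator, computed by convex programming, keeps that accuracy up to order $T^{1/2}$ and is minimax optimal when the noise is at least as strong as the factors.
\end{abstract}

\section{Introduction}

Large panels of time series are seldom analyzed on their own. Returns on hundreds of assets come with a long list of economic predictors, and records of regional electricity demand or air quality come with weather variables, their lags and their interactions. Each series typically responds to a small part of such a list, and different series respond to different parts. What the observed variables leave unexplained is often still serially dependent. It is therefore natural to remove the regression by a penalized method and to search the residuals for a few latent factors. An analyst who does so needs to know how rich the regression may be before it distorts the factors.

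Factor modeling without regressors is well developed. See \cite{bai2002} for principal components, and \cite{lam2011} and \cite{lam2012} for the eigen-analysis of autocovariance matrices. \cite{gao2022} allow the white noise to have diverging eigenvalues, and \cite{qiao2025} and \cite{lyu2025} treat weak factors by suitable weighting. \cite{chang2015} add observed regressors and estimate their effect by least squares, the number of regressors being fixed or of smaller order than $T^{1/2}$. For independent data, \cite{bing2022} study a multivariate regression with hidden variables in which the target is the coefficient matrix.

The closest work to ours is \cite{gao2024}. They fit a Lasso to each of $p$ series and apply the eigen-analysis to the residuals. Suppose that there are $m$ regressors, at most $s^*$ of which enter any one series, and that the factors and the spikes of the noise have variances of orders $p^{1-\delta_1}$ and $p^{1-\delta_2}$. For factors uncorrelated with the past noise, their Theorem 2 bounds the error in the loading space by $p^{\delta_1/2}T^{-1/2}$ if $\delta_1\le\delta_2$ and by $p^{\delta_1-\delta_2/2}T^{-1/2}$ if $\delta_1>\delta_2$, provided that
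\begin{equation}\label{old}
s^*\log(pm)=o(T^{1/2}p^{-\delta_1/2}).
\end{equation}
The weaker the factors, the fewer regressors are permitted, and no bound is given when (\ref{old}) fails.

Our aim is to determine what the regression really costs. We call $p^{\delta_1/2}T^{-1/2}$ the oracle rate, as it cannot be improved even when the coefficients are known. We show that it is attainable whenever
\begin{equation}\label{new}
s^*\log(pm)=O\big(\min\{T^{1/2}p^{(\delta_2-\delta_1)_+/2},\ T^{3/4}p^{-\delta_1/4}\}\big),
\end{equation}
and we find the minimax rate beyond this range.

Correcting the bias of penalized regression is the subject of a large literature; see \cite{zhang2014} and \cite{javanmard2014}, and \cite{tan2022} for the error covariance of a multi-task regression. For a single coefficient, or the residual covariance of a fixed number of responses, the minimax rate with an unknown design is $T^{-1/2}+s^*\log(m)/T$ when $m$ is large \citep{ren2015,cai2017}, and \cite{bradic2019} give related results under approximate sparsity. Those problems have a barrier at sparsity of order $T^{1/2}$, up to a logarithm. The range (\ref{new}) can extend beyond it, because the error in a loading space is measured in directions orthogonal to the factors, where the data may vary much less than they do along the factors.

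The paper makes three contributions. First, we propose two estimators of the loading space and obtain their rates without condition (\ref{old}). The rates hold for either ordering of $\delta_1$ and $\delta_2$ and any correlation between the factors and the past noise. Second, we prove a lower bound that matches the better rate, including its logarithmic factors. Third, we show that the estimator of \cite{gao2024} does lose the oracle rate beyond the order in (\ref{old}), so a new method is needed. These results have limits. Our conditions on tails and dependence are stronger than those of \cite{gao2024}, the refined estimator takes exponential time, and for exactly sparse coefficients the bounds are shown to match in all three terms only when $\min(\delta_1,\delta_2)=0$.

Section \ref{sec2} describes the model and the estimators, Section \ref{sec3} states the results, and Section \ref{sec4} concludes. The proofs are in the Appendix. We write $\|\cdot\|_q$ for the $\ell_q$-norm of a vector. For a matrix $\bH$ with rows $\bh_i'$, we denote by $\sigma_j(\bH)$ the $j$th largest singular value, by $\|\bH\|_2$ and $\|\bH\|_F$ the operator and Frobenius norms, and by $\mathcal M(\bH)$ the column space, and we set $\|\bH\|_{1,2}=(\sum_i\|\bh_i\|_1^2)^{1/2}$. For a scalar series $\xi_t$ and a set $I$ of time points, $\|\xi\|_I^2=|I|^{-1}\sum_{t\in I}\xi_t^2$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, $x_+=x\vee0$, and $\preceq$ is the positive semidefinite order. Two sequences satisfy $a\asymp b$ if their ratio is bounded away from zero and infinity.

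\section{Models and Methodology}\label{sec2}
\subsection{Setting}

We observe $\by_t\in R^p$ and $\bz_t\in R^m$ for $t=1,\dots,T$. The model of \cite{gao2024} is
\begin{equation}\label{model}
\by_t=\bB\bz_t+\bfeta_t,\qquad \bfeta_t=\bL_1\bff_t+\bL_2\bve_t,
\end{equation}
where $\bB=(b_{ij})=(\bb_1,\dots,\bb_p)'$ and $[\bL_1,\bL_2]$ is a nonsingular $p\times p$ matrix. The factor $\bff_t\in R^r$ and the white noise $\bve_t\in R^{p-r}$ have identity covariance matrices, and $\Cov(\bff_t,\bve_{t+j})=\mb 0$ for $j\ge0$. The factors may depend on the past noise. The $s$ largest singular values of $\bL_2$ diverge with $p$.

Let $\bA_1$ be an orthonormal basis of $\mathcal M(\bL_1)$ and let $\bA_{21}$ contain the $s$ leading left singular vectors of $\bL_2$. Their orthonormal complements are $\bU_1$ and $\bU_2^*$. Write $\bSigma_\eta(k)=\Cov(\bfeta_t,\bfeta_{t-k})$ and $\bSigma_\eta=\bSigma_\eta(0)$, and similarly for $\bz_t$ and $\bff_t$. The loading space is identified through
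\begin{equation}\label{ident}
\bSigma_\eta(k)=\bL_1\Cov(\bff_t,\bfeta_{t-k}),\qquad 1\le k\le k_0,
\end{equation}
where $k_0$ is a fixed integer. The integers $r,s\ge1$ are fixed. To estimate $\mathcal M(\bA_1)$ we take $r$ as known, as in Theorem 2 of \cite{gao2024}, and use any fixed integer $K>r+s$.

\subsection{Estimation}

If $\bB$ is estimated from separate data with error $\bDelta$, the residuals have autocovariances $\bSigma_\eta(k)+\bDelta\bSigma_z(k)\bDelta'$. Lasso shrinkage can point the same way in all $p$ rows. The term $\bDelta\bz_t$ then acts as a spurious factor with variance of order $ps^*\log(pm)/T$, which may exceed that of the true factors. We first remove the strong spurious factors and then correct the autocovariances for what is left. Both steps rely on the elementary bounds
\begin{equation}\label{holder}
\|\bDelta'\bu\|_1\le\|\bDelta\|_{1,2}\|\bu\|_2,\qquad \|\bDelta\bx\|_2\le\|\bDelta\|_{1,2}\|\bx\|_\infty .
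\end{equation}

Let $n=\lfloor T/4\rfloor$ and $t_j=k_0+(j-1)\lfloor T/3\rfloor$, and form the three separated blocks $I_j=\{t_j+1,\dots,t_j+n\}$, $j=1,2,3$. Put $\tau=\{\log(pm)/T\}^{1/2}$. A single tuning parameter $\lambda=C_\lambda\tau$ is used throughout.

\subsubsection{Removing Spurious Factors}

Let $\mb Y$ and $\bZ$ be the matrices with columns $\by_t$ and $\bz_t$, $t\in I_1$. Let $\wt\bB$ be the Lasso estimator whose $i$th row minimizes $\|y_i-\bb'\bz\|_{I_1}^2+\lambda\|\bb\|_1$. We update it by the convex program
\begin{equation}\label{kyfan}
\wh\bB\in\arg\min_{\mb C}\Big\{n^{-1/2}\sum_{j=1}^K\sigma_j(\mb Y-\mb C\bZ)+\lambda\|\mb C-\wt\bB\|_{1,2}\ :\ \|(\mb C-\wt\bB)\bZ\|_F^2\le np\Big\}.
\end{equation}
A spurious factor can be removed by a small change in the coefficients, whereas a true one cannot. Define $\wh\bfeta_t=\by_t-\wh\bB\bz_t$ for all $t$. Let $\bV=[\bv_1,\dots,\bv_K]$ contain the leading left singular vectors of $\mb Y-\wh\bB\bZ$, and put $\wh\omega_j=\|\bv_j'\wh\bfeta\|_{I_2}$. By (\ref{ident}), the vectors $\bell_{jk}=\bSigma_\eta(k)\bv_j$ lie in $\mathcal M(\bA_1)$ for $k\ge1$, and we turn to their estimation.

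\subsubsection{Bias Correction by Balancing}

Given a scalar series $(\xi_t)_{t\in I_2}$ and a lag $k$, let $\mathcal W_k(\xi)$ be the series $(w_t)_{t\in I_3}$ of smallest norm that satisfies
\begin{equation}\label{balance}
\Big\|\frac1n\sum_{t\in I_3}w_t\bz_{t-k}-\frac1n\sum_{t\in I_2}\xi_t\bz_{t-k}\Big\|_\infty\le\lambda\|\xi\|_{I_2},
\end{equation}
and set it to zero if there is none. Thus $w$ reproduces on the third block the sample covariances of $\xi$ with the regressors, but it does not use the responses of that block. Weights of this type are due to \cite{zubi2015} and \cite{athey2018} and are closely related to the program of \cite{javanmard2014}. For $1\le j\le K$ and $0\le k\le k_0$, define
\begin{equation}\label{ltilde}
\wt\bell_{jk}=\frac1n\sum_{t\in I_3}\wh\bfeta_t(\bv_j'\wh\bfeta_{t-k}-w_t),\qquad w=\mathcal W_0\big((\bv_j'\wh\bfeta_{t-k})_{t\in I_2}\big).
\end{equation}
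Let $\wt\bH$ be the matrix with columns $\wt\bell_{jk}/\wh\omega_j$ for $1\le j\le K$ and $1\le k\le k_0$. Our first estimator $\wt\bA_1$ consists of its $r$ leading left singular vectors. The use of standardized lagged principal components follows \cite{qiao2025}.

When $s$ is known, the spikes of the noise can be estimated by a version of the projected principal component analysis of \cite{gao2022}. Let $\bPi$ be the orthogonal projector of $R^K$ onto the null space of $\wt\bA_1'\bV$. We take $\wt\bU_2^*$ to be the orthonormal complement of the $s$ leading left singular vectors of $[\wt\bell_{10},\dots,\wt\bell_{K0}]\bPi$.

\subsubsection{A Refinement for Directions of Small Variance}

The number $\bu'\bell_{jk}$ is a covariance between two series, and either of them can be balanced. The remaining bias is proportional to the standard deviation of the one chosen. Formula (\ref{ltilde}) always balances $\bv_j'\wh\bfeta$, so it can be improved in directions $\bu$ of smaller variance. Since $\mathcal W_k$ is not linear, we balance many such directions separately and fit one vector to the results, in the spirit of the polyhedral estimates of \cite{juditsky2020}.

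Let $\wh\bSigma=n^{-1}\sum_{t\in I_2}\wh\bfeta_t\wh\bfeta_t'$. For each integer $l$, let $E_l$ be the span of its eigenvectors with eigenvalues in $(4^{l-1},4^l]$, with dimension $p_l$ and orthogonal projector $\bP_l$. Only those $l$ with $p_l\ge1$ are used. From $\wh\bSigma$ alone, choose a $1/2$-net $\mathcal N_l$ of the unit sphere of $E_l$ with at most $5^{p_l}$ points. With $w^{\bu,k}=\mathcal W_k((\bu'\wh\bfeta_t)_{t\in I_2})$, let
\begin{equation}\label{poly}
\mb c_{jkl}\in\arg\min_{\mb c\in E_l}\ \max_{\bu\in\mathcal N_l}\Big|\bu'\mb c-\frac1n\sum_{t\in I_3}w_t^{\bu,k}\,\bv_j'\wh\bfeta_{t-k}\Big|.
\end{equation}
Put $\bQ_j=\sum_{l:2^l>\wh\omega_j}\bP_l$ and
\begin{equation}\label{lhat}
\wh\bell_{jk}=\bQ_j\wt\bell_{jk}+(\bI_p-\bQ_j)\frac1n\sum_{t\in I_3}\wh\bfeta_t\wh\bfeta_{t-k}'\bv_j-\sum_{l:2^l\le\wh\omega_j}\mb c_{jkl}.
\end{equation}
The quantity $\wh d=\|\wt\bH\|_2$ estimates the order of $\|\bL_1\|_2$. Let $\wh\bH$ have columns $\wh\bell_{jk}/(\wh\omega_j\vee\wh d)$ for $1\le j\le K$ and $1\le k\le k_0$. Our second estimator $\wh\bA_1$ consists of its $r$ leading left singular vectors. The nets make its cost exponential in $p\wedge T$, while $\wt\bA_1$ needs only convex programs and singular value decompositions.

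\section{Theoretical Properties}\label{sec3}

We let $p,T\to\infty$, with $m$ and the integer $s^*\ge1$ allowed to depend on them. The constants $C_0>1$ and $\delta_1,\delta_2\in[0,1)$ are fixed, and $d_i=p^{(1-\delta_i)/2}$.

\begin{assumption}\label{a1}
The processes $\{\bz_t\}$ and $\{(\bff_t,\bve_t)\}$ are centered, strictly stationary and independent of each other. Their joint $\beta$-mixing coefficients satisfy $\beta(k)\le C_0k^{-1/C_0}$.
\end{assumption}

\begin{assumption}\label{a2}
Let $\bs\zeta_t=(\bz_t'\bSigma_z^{-1/2},\bff_t',\bve_t')'$. For all unit vectors $\mb g,\bh$, all $N\ge1$, $\mb w\in R^N$, $0\le k\le k_0$ and $x>0$,
\begin{gather*}
E\exp\Big(\sum_{t=1}^Nw_t\bh'\bs\zeta_t\Big)\le\exp(C_0\|\mb w\|_2^2),\\
P\Big(\Big|\frac1N\sum_{t=1}^N\mb g'\{\bs\zeta_t\bs\zeta_{t-k}'-E\bs\zeta_t\bs\zeta_{t-k}'\}\bh\Big|>x\Big)\le2\exp\{-N(x\wedge x^2)/C_0\}.
\end{gather*}
\end{assumption}

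\begin{assumption}\label{a3}
$\bSigma_z\succeq C_0^{-1}\bI_m$, each component of $\bz_t$ and $\bfeta_t$ has variance at most $C_0$, and $\sum_{j=1}^m\min(|b_{ij}|/\tau,1)\le s^*$ for every $i$.
\end{assumption}

\begin{assumption}\label{a4}
The singular values of $\bL_1$ lie in $[d_1/C_0,C_0d_1]$, and $\sum_{k=1}^{k_0}\bSigma_f(k)\bSigma_f(k)'\succeq C_0^{-1}\bI_r$.
\end{assumption}

\begin{assumption}\label{a5}
The $s$ largest singular values of $\bL_2$ lie in $[d_2/C_0,C_0d_2]$, the others lie in $[1/C_0,C_0]$, and $\sigma_r(\bU_2^{*\prime}\bA_1)\ge1/C_0$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} ask for more than \cite{gao2024}, who assume $\alpha$-mixing, uncorrelated regressors and errors, and exponential-type tails for single components. By the Hanson--Wright inequality \citep{rudelson2013}, Assumption \ref{a2} holds if $\bs\zeta_t$ is a linear process whose innovations have independent, uniformly sub-Gaussian components and whose coefficient matrices have a bounded sum of operator norms. This covers the Gaussian autoregressions in their simulations. Assumption \ref{a3} uses the capped-$\ell_1$ sparsity of \cite{zhang2014}. It holds when each row of $\bB$ has at most $s^*$ nonzero entries, and it also admits many small coefficients. The lower bound on $\bSigma_z$ replaces a restricted eigenvalue condition. We need neither an upper bound on $\|\bSigma_z\|_2$ nor sparsity of $\bSigma_z^{-1}$. Assumptions \ref{a4} and \ref{a5} correspond to Assumptions 4, 5 and 6(ii) of \cite{gao2024}, and the condition on $\bSigma_f(k)$ is implicit in their Lemma 4.

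Let $\mathcal P$ be the class of models (\ref{model}) that satisfy Assumptions \ref{a1}--\ref{a5}, and let $\mathcal P_0$ be the subclass in which each row of $\bB$ has at most $s^*$ nonzero entries. Put $\psi_T=s^*\log(pm)/T$. Our only growth condition is
\begin{equation}\label{cond}
p^{\delta_1/2}(T^{-1/2}+\psi_T)\to0 .
\end{equation}
In all statements $C_\lambda$ is a sufficiently large constant, depending only on $C_0$, $K$ and $k_0$. We begin with the coefficient matrix.

\begin{theorem}\label{tm1}
Suppose that (\ref{cond}) holds and let $\bDelta=\bB-\wh\bB$. There is a constant $C$ such that, with probability tending to one uniformly over $\mathcal P$, we have $\|\bDelta\|_{1,2}\le Cp^{1/2}s^*\tau$, $\tr(\bDelta\bSigma_z\bDelta')\le Cp$ and
\[
\bDelta\bSigma_z\bDelta'\preceq C\{\bSigma_\eta+(1+p/T+p\psi_T^2)\bI_p\}.
\]
\end{theorem}

\begin{remark}
The error of the Lasso can create a factor of variance $p\psi_T$. After the update (\ref{kyfan}), the variance created in a direction where $\bfeta_t$ has bounded variance is at most of order $1+p/T+p\psi_T^2$. The first two terms are the usual size of a noise eigenvalue.
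\end{remark}

Following \cite{pan2008}, we measure the error of a $p\times r$ matrix $\bA$ with orthonormal columns by
\[
D(\bA,\bA_1)=\{1-r^{-1}\tr(\bA\bA'\bA_1\bA_1')\}^{1/2}=(2r)^{-1/2}\|\bA\bA'-\bA_1\bA_1'\|_F .
\]
The next theorem is our main result.

\begin{theorem}\label{tm2}
Suppose that (\ref{cond}) holds. The following bounds are uniform over $\mathcal P$.

(i) $D(\wt\bA_1,\bA_1)=O_p\{p^{\delta_1/2}(T^{-1/2}+\psi_T)\}$.

(ii) $D(\wh\bA_1,\bA_1)=O_p(\rho_T)$, where
\[
\rho_T=p^{\delta_1/2}T^{-1/2}+p^{\delta_1-(\delta_1\vee\delta_2)/2}\,\psi_T+p^{\delta_1}\psi_T^2 .
\]

(iii) $\|\wt\bU_2^*\wt\bU_2^{*\prime}-\bU_2^*\bU_2^{*\prime}\|_2=O_p\{p^{\delta_2-(\delta_1\wedge\delta_2)/2}(T^{-1/2}+\psi_T)+p^{\delta_2-1}\}$.

\noindent The rates in (i) and (ii) also apply to the projectors onto the orthogonal complements, as estimators of $\bU_1\bU_1'$.
\end{theorem}

\begin{remark}
(i) The estimator $\wt\bA_1$ has the oracle rate if $s^*\log(pm)=O(T^{1/2})$, and $\wh\bA_1$ has it under (\ref{new}). Both ranges contain (\ref{old}). For example, let $p=T$. If $(\delta_1,\delta_2)=(0.6,0.8)$, the permitted order of $s^*\log(pm)$ rises from $T^{0.2}$ to $T^{0.5}$ for $\wt\bA_1$ and to $T^{0.6}$ for $\wh\bA_1$. If $(\delta_1,\delta_2)=(0,0.5)$, it rises from $T^{0.5}$ to $T^{0.75}$ for $\wh\bA_1$.

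(ii) Within the range (\ref{old}), our rate is smaller than $p^{\delta_1-\delta_2/2}T^{-1/2}$ by the factor $p^{(\delta_1-\delta_2)/2}$ when $\delta_1>\delta_2$. The remaining cases in Theorem 2 of \cite{gao2024} involve the singular values of $\Cov(\bff_t,\bve_{t-k})$. These are at most one, so none of those rates is faster than the oracle rate.

(iii) Under (\ref{old}), the first term in part (iii) is smaller by the factor $p^{|\delta_1-\delta_2|}$ than the rates for $\bU_2^*$ in their Remark 2. The second term has no counterpart there, and it is dominated by the first if $T\le p^{2-(\delta_1\wedge\delta_2)}$. We do not claim that part (iii) is optimal.
\end{remark}

We next show that each term of $\rho_T$ is necessary. The infimum below is over all estimators based on $(\by_t,\bz_t)_{t\le T}$.

\begin{theorem}\label{tm3}
Let $C_0$ be sufficiently large, depending on $r$, $s$ and $k_0$. Suppose that $\psi_T\le1$, and fix $\gamma>0$.

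(i) If $s^{*2}p^{\delta_1\vee\delta_2}\le m(pm)^{-\gamma}$, there is a constant $c>0$ such that
\[
\liminf_{p,T\to\infty}\ \inf_{\bar\bA}\ \sup_{P\in\mathcal P}P\{D(\bar\bA,\bA_1)\ge c(\rho_T\wedge1)\}\ge1/2 .
\]

(ii) If $(ps^*)^2\le m(pm)^{-\gamma}$, the same holds with $\mathcal P$ replaced by $\mathcal P_0$ and $\rho_T$ replaced by
\[
p^{\delta_1/2}T^{-1/2}+p^{(\delta_1-\delta_2)/2}\psi_T+p^{\delta_1}\psi_T^2 .
\]
\end{theorem}

\begin{remark}
Under the conditions of part (i), $\rho_T\wedge1$ is the minimax rate over $\mathcal P$. Uniformly consistent estimation is then possible if and only if (\ref{cond}) holds, and in that case the oracle rate is attainable if and only if (\ref{new}) holds. The rate in part (ii) equals $\rho_T$ when the factors or the spikes are strong, that is, when $\delta_1\wedge\delta_2=0$. Otherwise only its middle term is smaller, so (\ref{cond}) is still necessary for consistency. The first term of the lower bound holds for any $m$, even if $\bB$ is known.
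\end{remark}

The last result shows that the gain is due to the method and not to our stronger assumptions. Let $\check\bA_1$ be the estimator of \cite{gao2024}. It consists of the $r$ leading eigenvectors of $\sum_{k=1}^{k_0}\check\bSigma(k)\check\bSigma(k)'$, where $\check\bSigma(k)$ is the lag-$k$ sample autocovariance matrix of the residuals from the full-sample Lasso with penalty $\lambda$.

\begin{theorem}\label{tm4}
Let $r=s=k_0=1$, $\delta_1\le\delta_2$ and $s^*\le m$, and let $C_0$ be sufficiently large. Suppose that (\ref{cond}) holds and $p^{\delta_1/2}s^*\log(pm)T^{-1/2}\to\infty$. There are Gaussian models in $\mathcal P_0$ and a constant $c>0$ such that
\[
P\{D(\check\bA_1,\bA_1)\ge c\min(1,p^{\delta_1}\psi_T)\}\to1 .
\]
\end{theorem}

\begin{remark}
Take $p=T$, $(\delta_1,\delta_2)=(0.6,0.8)$ and $s^*\log(pm)\asymp T^{1/2}$. Then $\check\bA_1$ is inconsistent in these models, while $\wt\bA_1$ converges at the oracle rate $T^{-0.2}$.
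\end{remark}

\section{Concluding Remarks}\label{sec4}

We have determined how a sparse regression with many explanatory variables limits the estimation of a factor loading space. The spikes of the white noise do not affect the oracle rate, but they do affect how many regressors can be removed at no cost. When they are at least as strong as the factors, the limit on $s^*\log(pm)$ is of order $T^{1/2}$, and it is reached by convex programming. When they are weaker, the limit can be as large as $T^{3/4}p^{-\delta_1/4}$.

We do not know whether the larger limit can be reached in polynomial time, nor the exact middle term of the rate for exactly sparse coefficients when $\delta_1$ and $\delta_2$ are both positive. Heavier tails and regressors that include lagged responses also call for further work. Our results are asymptotic, and we have not examined the finite-sample behavior of the estimators.

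\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letters $C$ and $c$ denote positive constants that depend only on $C_0,K,k_0,C_\lambda$ and $\gamma$. We abbreviate ``with probability approaching one'' to w.p.a.1. The upper bounds are proved along an arbitrary sequence of models in $\mathcal P$, which gives uniformity, and (\ref{cond}) is assumed up to the end of the proof of Theorem \ref{tm2}. Put
\[
\mu=p^{1/2}\psi_T,\qquad \nu=1+(p/T)^{1/2}+\mu .
\]
Then $s^*\tau^2=\psi_T\to0$, $\nu=o(d_1)$, and
\begin{equation}\label{rho}
\rho_T=d_1^{-1}(p/T)^{1/2}+d_1^{-2}\{\mu(d_1\wedge d_2)+\mu^2\}.
\end{equation}

Our estimators use only the three blocks, each extended backwards by $k_0$ points. These are at least $T/13$ apart for large $T$, so their joint law is within $2\beta(\lfloor T/13\rfloor)\to0$ of the product of their laws in total variation. We may therefore treat the extended blocks as independent. Within each, the regressors remain independent of the errors.

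By the singular value decomposition of $\bL_2$, we can write $\bfeta_t=\bLambda\mb g_t+\be_t$. Here $\bLambda=[\bL_1,\bL_{21}]$, the matrix $\bL_{21}$ is $\bA_{21}$ times the diagonal matrix of the $s$ largest singular values, $\mb g_t$ stacks $\bff_t$ and $s$ noise components, and $\Cov(\mb g_t)=\bI_{r+s}$. Moreover $\bSigma_\eta=\bLambda\bLambda'+\Cov(\be_t)$ with $\|\Cov(\be_t)\|_2\le C_0^2$. Define
\[
\bOmega=\bLambda\bLambda'+\nu^2\bI_p,\qquad \|\bu\|_\Omega^2=\bu'\bOmega\bu,\qquad \|\bb\|_z^2=\bb'\bSigma_z\bb .
\]

\begin{lemma}\label{lm1}
There is a constant $C_1$, not depending on $C_\lambda$, such that the following hold w.p.a.1 for every shifted block $I=I_j-k$ with $1\le j\le3$ and $0\le k\le k_0$.

(a) For all $\bb\in R^m$, $\|\bb\|_z\le2\|\bb'\bz\|_I+C_1\tau\|\bb\|_1$ and $\|\bb'\bz\|_I\le2\|\bb\|_z+C_1\tau\|\bb\|_1$.

(b) For all unit $\bu\in R^p$, $\frac12\|\bLambda'\bu\|_2-C_1\nu\le\|\bu'\bfeta\|_I\le2\|\bLambda'\bu\|_2+C_1\nu$.

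(c) Every entry of $n^{-1}\sum_{t\in I}\bfeta_t\bz_t'$ is at most $C_1\tau$ in absolute value.
\end{lemma}

\noindent{\bf Proof.} The unit sphere of a $q$-dimensional space has a $1/4$-net with at most $9^q$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Let $q=\lfloor c\tau^{-2}\rfloor\to\infty$. By Assumption \ref{a2},
\[
\tfrac12\|\bb\|_z^2\le\|\bb'\bz\|_I^2\le\tfrac32\|\bb\|_z^2\quad\text{for all $\bb$ with at most $q$ nonzero entries},
\]
except with probability $2(9m)^qe^{-n/(16C_0)}$, which tends to zero if $c$ is small.

We pass to general $\bb$ by Maurey's sampling argument, as in \cite{oliveira2013}. Let $\mb S=n^{-1}\sum_{t\in I}\bz_t\bz_t'$, and let $\mb M$ be either $\mb S-\bSigma_z/2$ or $3\bSigma_z/2-\mb S$. Its diagonal entries are at most $C_0$. Let $\bar\bb$ be the average of $q$ independent vectors, each equal to $\|\bb\|_1\mathrm{sign}(b_j)$ times the $j$th coordinate vector with probability $|b_j|/\|\bb\|_1$. Taking expectations over this sampling,
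\[
0\le E\,\bar\bb'\mb M\bar\bb\le(1-1/q)\bb'\mb M\bb+C_0\|\bb\|_1^2/q ,
\]
which gives (a).

The eigenvalues of $n^{-1}\sum_{t\in I}\mb g_t\mb g_t'$ tend to one in probability. A net in $R^p$ and Assumption \ref{a2} with $x=C(1+p/n)$ give $\|n^{-1}\sum_{t\in I}\be_t\be_t'\|_2\le C(1+p/T)$ w.p.a.1. This proves (b). Part (c) is a union bound over $pm$ entries. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{tm1}.} We work on the event of Lemma \ref{lm1} and first consider the Lasso. Fix $i$, and let $\bh=\wt\bb_i-\bb_i$ and $S=\{j:|b_{ij}|>\tau\}$. Then $|S|\le s^*$ and $\sum_{j\notin S}|b_{ij}|\le s^*\tau$. If $C_\lambda\ge4C_1$, comparing the Lasso criterion at $\wt\bb_i$ and $\bb_i$ and using Lemma \ref{lm1}(c) gives
\[
\|\bh'\bz\|_{I_1}^2+\tfrac{\lambda}{2}\|\bh\|_1\le2\lambda\|\bh_S\|_1+2\lambda s^*\tau .
\]
By Lemma \ref{lm1}(a), $\|\bh_S\|_1\le(C_0s^*)^{1/2}(2\|\bh'\bz\|_{I_1}+C_1\tau\|\bh\|_1)$. As $s^*\tau^2\to0$, the term in $\|\bh\|_1$ can be absorbed on the left. Hence $\|\bh'\bz\|_{I_1}^2\le C\psi_T$ and $\|\bh\|_1\le Cs^*\tau$ for all $i$. It follows that $\tau\|\bB-\wt\bB\|_{1,2}\le C\mu$ and that $\bB$ is feasible in (\ref{kyfan}).

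Next let $\bN=n^{-1/2}(\mb Y-\bB\bZ)$ and $\wh\bN=n^{-1/2}(\mb Y-\wh\bB\bZ)=\bN+n^{-1/2}\bDelta\bZ$. Let $\bW$ contain the $K$ leading right singular vectors of $\bN$. Since $\bW$ is independent of $\bZ$, Assumption \ref{a2} shows that w.p.a.1 all entries of $n^{-1/2}\bZ\bW$ are at most $C_2\tau$ in absolute value, where $C_2$ does not depend on $C_\lambda$. By (\ref{holder}),
\begin{equation}\label{NW}
\|(\wh\bN-\bN)\bW\|_2\le K^{1/2}C_2\tau\|\bDelta\|_{1,2}.
\end{equation}
Weyl's inequality then gives, for $j\le K$,
\begin{equation}\label{sv}
\sigma_j(\wh\bN)\ge\sigma_j(\wh\bN\bW)\ge\sigma_j(\bN)-K^{1/2}C_2\tau\|\bDelta\|_{1,2}.
\end{equation}
On the other hand, the optimality of $\wh\bB$ and the triangle inequality give
\begin{equation}\label{opt}
\sum_{j=1}^K\{\sigma_j(\wh\bN)-\sigma_j(\bN)\}\le\lambda(2\|\bB-\wt\bB\|_{1,2}-\|\bDelta\|_{1,2}).
\end{equation}
If $C_\lambda\ge2K^{3/2}C_2$, these imply $\|\bDelta\|_{1,2}\le4\|\bB-\wt\bB\|_{1,2}$, and so
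\begin{equation}\label{l1}
\tau\|\bDelta\|_{1,2}\le C\mu .
\end{equation}
This is the first claim. Both $\bB$ and $\wh\bB$ are feasible, so $\|\bDelta\bZ\|_F^2\le4np$. Applying Lemma \ref{lm1}(a) to each row yields $\tr(\bDelta\bSigma_z\bDelta')\le C(p+\mu^2)\le Cp$, the second claim.

Each summand in (\ref{opt}) is at least $-C\mu$ by (\ref{sv}), and their sum is at most $C\mu$. Each is therefore at most $C\mu$. With Lemma \ref{lm1}(b), we obtain
\begin{equation}\label{svup}
\sigma_j(\wh\bN)\le2\sigma_j(\bLambda)+C\nu,\qquad j\le K,
\end{equation}
where $\sigma_j(\bLambda)=0$ for $j>r+s$. In particular $\sigma_K(\wh\bN)\le C\nu$, and likewise $\sigma_K(\bN)\le C\nu$. For a unit vector $\bu$, (\ref{NW}) and (\ref{l1}) give
\[
\|\wh\bN'\bu\|_2\ge\|\bW'\bN'\bu\|_2-C\mu\ge\|\bN'\bu\|_2-\sigma_{K+1}(\bN)-C\mu\ge\tfrac12\|\bLambda'\bu\|_2-C\nu .
\]
Define $\wh\bOmega=\sum_{j\le K}\sigma_j^2(\wh\bN)\bv_j\bv_j'+\nu^2\bI_p$. We have shown that $\wh\bN\wh\bN'\preceq C\wh\bOmega$ and $c\,\bOmega\preceq\wh\bOmega$. The eigenvalues of $\bOmega^{-1/2}\wh\bOmega\bOmega^{-1/2}$ are thus at least $c$. At most $2K$ of them differ from one, and by (\ref{svup}) their product is
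\[
\prod_{j=1}^K\frac{\sigma_j^2(\wh\bN)+\nu^2}{\sigma_j^2(\bLambda)+\nu^2}\le C .
\]
Hence they are all bounded, that is,
\begin{equation}\label{omega}
c\,\bOmega\preceq\wh\bOmega\preceq C\bOmega .
\end{equation}
Consequently $\|\bu'\bDelta\bz\|_{I_1}\le\|\wh\bN'\bu\|_2+\|\bN'\bu\|_2\le C\|\bu\|_\Omega$ for all $\bu$. By (\ref{holder}) and (\ref{l1}), $\tau\|\bDelta'\bu\|_1\le C\mu\|\bu\|_2\le C\|\bu\|_\Omega$. Lemma \ref{lm1}(a) now gives $\|\bDelta'\bu\|_z\le C\|\bu\|_\Omega$, which implies the third claim. $\Box$

\medskip
Applying Lemma \ref{lm1} on $I_2$ to the last two bounds, we also obtain, w.p.a.1,
\begin{equation}\label{sig2}
\wh\bSigma\preceq C\bOmega .
\end{equation}
Given the first block, $\wh\bfeta_t=\bfeta_t+\bDelta\bz_t$ is a fixed linear function of $\bs\zeta_t$ on the other two. Its covariance matrix is $\bSigma_*=\bSigma_\eta+\bDelta\bSigma_z\bDelta'$, and $\tr(\bSigma_*)\le Cp$ w.p.a.1. Put $\omega_j^2=\bv_j'\bSigma_*\bv_j>0$. By Markov's inequality and Assumption \ref{a2},
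\begin{equation}\label{scale}
\tr(\wh\bSigma)=O_p(p),\qquad \|\bv_j'\wh\bfeta\|_{I_2-k}/\omega_j=1+o_p(1)\quad(0\le k\le k_0).
\end{equation}
In particular, $\wh\omega_j/\omega_j$ tends to one in probability.

\begin{lemma}\label{lm2}
Let $C_\lambda\ge3C_1$. If Lemma \ref{lm1}(a) holds on $I_2-k$ and $I_3-k$, then (\ref{balance}) is feasible for every $\xi$, and $\|\mathcal W_k(\xi)\|_{I_3}\le4\|\xi\|_{I_2}$.
\end{lemma}

\noindent{\bf Proof.} Let $\bx=n^{-1}\sum_{t\in I_2}\xi_t\bz_{t-k}$. For every $\bb$, the two inequalities of Lemma \ref{lm1}(a) give
\[
\bb'\bx\le\|\xi\|_{I_2}\|\bb'\bz\|_{I_2-k}\le\|\xi\|_{I_2}\{4\|\bb'\bz\|_{I_3-k}+\lambda\|\bb\|_1\}.
\]
The right side is the support function of the compact convex set
\[
\Big\{n^{-1}\sum_{t\in I_3}w_t\bz_{t-k}+\mb r:\ \|w\|_{I_3}\le4\|\xi\|_{I_2},\ \|\mb r\|_\infty\le\lambda\|\xi\|_{I_2}\Big\},
\]
which therefore contains $\bx$. $\Box$

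\begin{lemma}\label{lm3}
For $1\le j\le K$ and $0\le k\le k_0$,

(a) $\|\wt\bell_{jk}-\bell_{jk}\|_2=O_p[\wh\omega_j\{(p/T)^{1/2}+\mu\}]$;

(b) there is a random variable $R=O_p(1)$ such that, for all unit vectors $\bu$,
\[
|\bu'(\wh\bell_{jk}-\bell_{jk})|\le R\,\{\wh\omega_j(p/T)^{1/2}+\mu\min(\wh\omega_j,\|\bu\|_\Omega)\}.
\]
\end{lemma}

\noindent{\bf Proof.} We drop the indices $j$ and $k$ from $\bv,\omega,\bell,\bQ,\mb c$ and $w$, and put $\mb m=n^{-1}\sum_{t\in I_3}\wh\bfeta_t\wh\bfeta_{t-k}'\bv$. Let $\mathcal G$ be the $\sigma$-field generated by the first two extended blocks and the regressors of the third. The nets, the weights and the events in Theorem \ref{tm1} and Lemma \ref{lm2} are $\mathcal G$-measurable, and we work on these events. The errors $\bfeta_t$ of the third block are independent of $\mathcal G$.

(a) Let $\mb r$ be the vector inside the norm in (\ref{balance}) for the weights in (\ref{ltilde}). Then
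\[
\wt\bell-\bell=\Big\{\mb m-\frac1n\sum_{t\in I_2}\bDelta\bz_t\wh\bfeta_{t-k}'\bv-\bell\Big\}-\frac1n\sum_{t\in I_3}\bfeta_tw_t-\bDelta\mb r .
\]
Given the first block, the term in braces has mean zero, and by Assumption \ref{a2} its $i$th entry has variance at most $C(\bSigma_*)_{ii}\omega^2/n$. Its norm is therefore $O_p\{\omega(p/T)^{1/2}\}$. Given $\mathcal G$, the second term has mean squared norm at most $Cp\|w\|_{I_3}^2/n$, so by Lemma \ref{lm2} and (\ref{scale}) it is of the same order. Finally, $\|\bDelta\mb r\|_2\le\lambda\|\bDelta\|_{1,2}\|\bv'\wh\bfeta\|_{I_2-k}=O_p(\mu\omega)$.

(b) Let $\bs\theta=n^{-1}\sum_{t\in I_2}\wh\bfeta_t\bz_{t-k}'\bDelta'\bv$. The same variance calculation gives
\begin{equation}\label{mth}
\|\mb m-\bs\theta-\bell\|_2=O_p\{\omega(p/T)^{1/2}\}.
\end{equation}
For $\bu\in\mathcal N_l$ we have $\|\bu'\wh\bfeta\|_{I_2}\le2^l$. By (\ref{balance}), (\ref{holder}) and (\ref{l1}),
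\[
\Big|\frac1n\sum_{t\in I_3}w_t^{\bu}\bv'\wh\bfeta_{t-k}-\bu'\bs\theta\Big|\le\Xi_l+C\mu2^l,\qquad
\Xi_l:=\max_{\bu\in\mathcal N_l}\Big|\frac1n\sum_{t\in I_3}w_t^{\bu}\bv'\bfeta_{t-k}\Big|.
\]
The vector $\bP_l\bs\theta$ is a candidate in (\ref{poly}), and $\|\mb c\|_2\le2\max_{\bu\in\mathcal N_l}|\bu'\mb c|$ on $E_l$. Hence
\begin{equation}\label{cl}
\|\mb c_l-\bP_l\bs\theta\|_2\le4\Xi_l+C\mu2^l .
\end{equation}
Given $\mathcal G$, $\Xi_l$ is the largest absolute value of at most $5^{p_l}$ centered sub-Gaussian variables. By Lemma \ref{lm2} each has variance proxy at most $C\omega^24^l/n$. Thus
\[
E\Big(\sum_l\Xi_l^2\,\Big|\,\mathcal G\Big)\le\frac{C\omega^2}{n}\sum_l4^lp_l\le\frac{4C\omega^2}{n}\tr(\wh\bSigma),
\]
and $\sum_l\Xi_l^2=O_p(\omega^2p/T)$.

The vector $\bs\theta$ lies in the range of $\wh\bSigma$, which is the sum of the spaces $E_l$. Therefore (\ref{lhat}) gives
\[
\wh\bell-\bell=\bQ(\wt\bell-\bell)+(\bI_p-\bQ)(\mb m-\bs\theta-\bell)-\sum_{2^l\le\wh\omega}(\mb c_l-\bP_l\bs\theta).
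\]
We use part (a), (\ref{mth}), (\ref{cl}) and the inequality $\sum_l\|\bP_l\bu\|_2\Xi_l\le(\sum_l\Xi_l^2)^{1/2}$. Uniformly over unit vectors $\bu$,
\[
|\bu'(\wh\bell-\bell)|\le O_p\{\wh\omega(p/T)^{1/2}\}+O_p(\mu)F(\bu),\qquad F(\bu):=\wh\omega\|\bQ\bu\|_2+\sum_{2^l\le\wh\omega}2^l\|\bP_l\bu\|_2 .
\]
Summing a geometric series gives $F(\bu)\le3\wh\omega$. Also, by the definition of $E_l$ and (\ref{sig2}), every single term of $F(\bu)$ is at most $2(\bu'\wh\bSigma\bu)^{1/2}\le C\|\bu\|_\Omega$. By (\ref{sig2}) again, at most $r+s$ eigenvalues of $\wh\bSigma$ exceed $C\nu^2$. So all but at most $r+s$ of the indices $l$ satisfy $2^l\le C\nu$, and these contribute at most $C\nu$ in total. Hence $F(\bu)\le C\|\bu\|_\Omega$. $\Box$

\begin{lemma}\label{lm4}
For $x\ge0$, let $\bH(x)$ have columns $\bell_{jk}/(\wh\omega_j\vee x)$, $1\le j\le K$, $1\le k\le k_0$. Then w.p.a.1, for all $x\ge0$,
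\[
\|\bH(x)\|_2\le Cd_1,\qquad \sigma_r\{\bH(x)\}\ge cd_1^2/(d_1+x).
\]
\end{lemma}

\noindent{\bf Proof.} By (\ref{ident}), $\|\bell_{jk}\|_2\le\|\bL_1\|_2(\bv_j'\bSigma_\eta\bv_j)^{1/2}\le Cd_1\omega_j$, and the first bound follows from (\ref{scale}).

Let $\mb G=\bU_2^*\bU_2^{*\prime}\bA_1$. Then $\|\mb G\|_2\le1$, $\bL_{21}'\mb G=\mb 0$, and $\sigma_r(\bL_1'\mb G)\ge cd_1$ by Assumptions \ref{a4} and \ref{a5}. Applying (\ref{omega}) to vectors orthogonal to $\bV$ gives
\begin{equation}\label{leak}
\|(\bI_p-\bV\bV')\bLambda\|_2\le C\nu .
\end{equation}
So the covariance matrix of $\mb G'\bV\bV'\bfeta_t-\mb G'\bL_1\bff_t$ has norm at most $C\nu^2$, and (\ref{ident}) gives
\[
\bSigma_\eta(k)\bV\bV'\mb G=\bL_1\{\bSigma_f(k)\bL_1'\mb G+\mb R_k\},\qquad\|\mb R_k\|_2\le C\nu .
\]
Let $\mb M$ be the matrix formed by these $k_0$ blocks side by side. Assumption \ref{a4} and $\nu=o(d_1)$ imply $\sigma_r(\mb M)\ge cd_1^2$.

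Now $\mb M=\bH(x)(\bI_{k_0}\otimes\mb D\bV'\mb G)$, where $\mb D=\mathrm{diag}(\wh\omega_j\vee x)$. By (\ref{sig2}) and (\ref{omega}), $\wh\omega_j^2\le C\bv_j'\wh\bOmega\bv_j$. As the $\bv_j$ are eigenvectors of $\wh\bOmega$,
\[
\bV\mb D^2\bV'\preceq C\wh\bOmega+x^2\bI_p\preceq C\bOmega+x^2\bI_p .
\]
Since $\|\mb G'\bOmega\mb G\|_2\le Cd_1^2$, we get $\|\mb D\bV'\mb G\|_2\le C(d_1+x)$. The second bound follows. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{tm2}.} If $\bA$ contains the $r$ leading left singular vectors of a matrix $\bH$, its singular value decomposition shows that
\begin{equation}\label{pert}
D(\bA,\bA_1)\le\|\bU_1'\bA\|_2\le\|\bU_1'\bH\|_2/\sigma_r(\bH).
\end{equation}
Note that $\bU_1'\bH(x)=\mb 0$ for all $x$.

(i) Lemma \ref{lm3}(a) gives $\|\wt\bH-\bH(0)\|_2=O_p\{(p/T)^{1/2}+\mu\}=o_p(d_1)$. By Lemma \ref{lm4}, $cd_1\le\sigma_r(\wt\bH)\le\wh d\le Cd_1$ w.p.a.1. Hence $\|\bU_1'\wt\bA_1\|_2=O_p[\{(p/T)^{1/2}+\mu\}/d_1]$, which is the stated rate.

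(ii) Lemma \ref{lm3}(b) gives $\|\wh\bH-\bH(\wh d)\|_2=o_p(d_1)$, so $\sigma_r(\wh\bH)\ge cd_1$ w.p.a.1. A unit vector $\bu$ orthogonal to $\bA_1$ has $\|\bu\|_\Omega\le C(d_2+\nu)$. By Lemma \ref{lm3}(b) again,
\[
\|\bU_1'\wh\bH\|_2=O_p\big[(p/T)^{1/2}+\mu\min\{1,(d_2+\nu)/d_1\}\big]=O_p\big[(p/T)^{1/2}+\mu\{(d_1\wedge d_2)+\nu\}/d_1\big].
\]
Recall that $\nu=1+(p/T)^{1/2}+\mu$, $d_1\wedge d_2\ge1$ and $\mu=o(d_1)$. By (\ref{rho}) the last bound is $O_p(d_1\rho_T)$, and (\ref{pert}) proves (ii). Passing to orthogonal complements only changes the sign of a difference of projectors.

(iii) The stated rate is $\rho'=[(d_1\vee d_2)\{(p/T)^{1/2}+\mu\}+1]/d_2^2$. The loss is at most one, so by a subsequence argument we may assume $\rho'\to0$, and then $\nu=o(d_2)$. The columns of $\bV\bPi$ are orthogonal to $\wt\bA_1$, so part (i) gives $\|\bL_1\bL_1'\bV\bPi\|_2=O_p[d_1\{(p/T)^{1/2}+\mu\}]$. By (\ref{sig2}), $\wh\omega_j\le C(d_1\vee d_2)$. Lemma \ref{lm3}(a) with $k=0$ therefore yields
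\[
\big\|[\wt\bell_{10},\dots,\wt\bell_{K0}]\bPi-\bL_{21}\bL_{21}'\bV\bPi\big\|_2=O_p(d_2^2\rho').
\]
By (\ref{leak}) and part (i), $(\bI_p-\bV\bV')[\bA_{21},\wt\bA_1]$ has norm $o_p(1)$. The matrix $\bV\bPi\bV'$ equals $\bV\bV'$ minus the projector onto $\mathcal M(\bV\bV'\wt\bA_1)$, and hence equals $\bV\bV'-\bA_1\bA_1'+o_p(1)$. It follows that
\[
\sigma_s^2(\bA_{21}'\bV\bPi)=1-\|\bA_{21}'\bA_1\|_2^2+o_p(1)=\sigma_r^2(\bU_2^{*\prime}\bA_1)+o_p(1).
\]
Thus $\sigma_s(\bL_{21}\bL_{21}'\bV\bPi)\ge cd_2^2$ w.p.a.1. The second inequality in (\ref{pert}), with $(\bU_2^*,s)$ in place of $(\bU_1,r)$, completes the proof. $\Box$

\medskip
The remaining proofs use a family of Gaussian models. By a \emph{basic series} we mean a centered Gaussian moving average of order one with variance $1$ and lag-one autocovariance $1/4$. Its $T\times T$ covariance matrix $\bGamma$ has eigenvalues in $[1/2,3/2]$. Choose $r+s+1$ disjoint groups of $p_0=\lfloor p/(r+s+1)\rfloor$ coordinates, and let $\ba_1,\dots,\ba_r,\bu_1,\dots,\bu_s$ be the normalized indicator vectors of the first $r+s$ groups. For $\bx$ orthogonal to all $\ba_i$, with $\|\bx\|_2\le1$ and $\|\bx\|_\infty\le p_0^{-1/2}$, put $\bA_{\bx}=[\ba_1+\bx,\ba_2,\dots,\ba_r]$ and
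\begin{equation}\label{fam}
\bfeta_t=d_1\bA_{\bx}\bs\phi_t+\mb n_t,\qquad \bSigma_n=\bI_p+d_2^2\sum_{i=1}^s\bu_i\bu_i' .
\end{equation}
The components of $\bs\phi_t$ are independent basic series, and the $\mb n_t$ are independent $N(\mb 0,\bSigma_n)$ vectors, independent of $\{\bs\phi_t\}$.

We check that (\ref{fam}) has the form required in $\mathcal P$. Since $\bSigma_n^{-1}\succeq\sum_i\ba_i\ba_i'$, the matrix $\mb F=(\bA_{\bx}'\bSigma_n^{-1}\bA_{\bx})^{-1}$ satisfies $\mb F\preceq\bI_r$. The vector $\mb n_t^0=\mb F\bA_{\bx}'\bSigma_n^{-1}\mb n_t$ has covariance $\mb F$ and is independent of $\mb n_t-\bA_{\bx}\mb n_t^0$. So (\ref{model}) holds with
\[
\bff_t=(d_1^2\bI_r+\mb F)^{-1/2}(d_1\bs\phi_t+\mb n_t^0),\quad \bL_1=\bA_{\bx}(d_1^2\bI_r+\mb F)^{1/2},\quad \bL_2\bL_2'=\bSigma_n-\bA_{\bx}\mb F\bA_{\bx}' .
\]
Here $\bSigma_f(1)\to\bI_r/4$, which gives Assumption \ref{a4}. The matrix $\bL_2\bL_2'$ has rank $p-r$, and $\bA_{\bx}\mb F\bA_{\bx}'$ has rank $r$ and norm at most $2$. By interlacing, the eigenvalues of $\bL_2\bL_2'$ in positions $s+1,\dots,p-r$ equal one. The first $s$ are $d_2^2+O(1)$, and their eigenspace approaches the span of the $\bu_i$ because $d_2\to\infty$. Hence $\sigma_r(\bU_2^{*\prime}\bA_1)\ge2^{-1/2}-o(1)$, which gives Assumption \ref{a5}. The components of $\bfeta_t$ have bounded variances. The regressors below are Gaussian, one-dependent and independent of $\{\bfeta_t\}$, with $\bSigma_z\succeq\bI_m$ and variances at most $2$. So Assumptions \ref{a1}--\ref{a3} hold once the sparsity of $\bB$ is verified.

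The Gram determinant of $\ba_1+\bx$ and $\ba_1+\bar\bx$ is at least $\|\bx-\bar\bx\|_2^2$, and both vectors have squared norm at most $2$. The distance between the two loading spaces therefore satisfies
\begin{equation}\label{sep}
D\ge\|\bx-\bar\bx\|_2/(2r^{1/2}).
\end{equation}

We next hide $N$ relevant regressors among the others. Let $\epsilon=c_1\tau$ with $0<c_1\le1$. Let $h,\xi_1,\dots,\xi_N$ be independent basic series, independent of $\{\bfeta_t\}$, and set
\[
z^0_{j,t}=\xi_{j,t}+\epsilon h_t,\qquad \by_t=\sum_{j=1}^N\bs\beta_jz^0_{j,t}+\bfeta_t,
\]
where $\bs\beta_j\in R^p$. Form $N$ disjoint groups of $M=\lfloor m/N\rfloor$ regressors, and place $z_j^0$ at an independent, uniformly chosen position in group $j$. All other regressors are independent basic series multiplied by $(1+\epsilon^2)^{1/2}$. Let $\bar P$ be the resulting mixture law of the data. Let $Q$ be the law under which $\{\by_t\}$ has the same marginal distribution and all $m$ regressors are such rescaled series, independent of each other and of $\{\by_t\}$. Bounding the distance to a mixture over supports by a second moment is a standard device; see \cite{ren2015} and \cite{cai2017}.

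\begin{lemma}\label{lm5}
If $\bs\beta_j'\bSigma_\eta^{-1}\bs\beta_j\le16\epsilon^2$ for all $j$, then the Kullback--Leibler divergence satisfies $\KL(\bar P,Q)\le(N/M)(pm)^{49c_1^2}$.
\end{lemma}

\noindent{\bf Proof.} Let $Y$ denote the responses, $X_j$ the regressors of group $j$, and $Q_j$ the law of $X_j$ under $Q$. Put $O_j=(Y,h,(\xi_i)_{i\ne j})$, all series being restricted to $1\le t\le T$. Given $O_j$, the group $X_j$ is independent of $X_1,\dots,X_{j-1}$. The chain rule and convexity give
\[
\KL(\bar P,Q)=\sum_{j=1}^NE\,\KL(\bar P_{X_j|Y,X_1,\dots,X_{j-1}},Q_j)\le\sum_{j=1}^N\KL(\bar P_{X_j,O_j},Q_j\otimes\bar P_{O_j}).
\]
Let $L(\cdot,O_j)$ be the ratio of the conditional density of $z_j^0$ given $O_j$ to its marginal density. The likelihood ratio in the $j$th term on the right is the average of $L(\cdot,O_j)$ over the $M$ series in $X_j$. Under $Q_j\otimes\bar P_{O_j}$ and given $O_j$, these $M$ values are independent with mean one. Bounding $\KL$ by the chi-squared divergence, the $j$th term is at most $E(L^2)/M$, with the expectation taken under this product law.

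For a bivariate normal pair with correlation $\varrho$, the corresponding second moment is $(1-\varrho^2)^{-1}$. Passing to canonical variables, we get
\[
E(L^2)=\det\Cov(z_j^0)/\det\Cov(z_j^0\mid O_j).
\]
Here $\Cov(z_j^0)=(1+\epsilon^2)\bGamma$, and $\Cov(z_j^0\mid O_j)$ is the covariance of $\xi_j$ given $(\bs\beta_j\xi_{j,t}+\bfeta_t)_{t\le T}$. The covariance matrix of the stacked $\bfeta_t$ dominates $\frac12\bI_T\otimes\bSigma_\eta$. Hence
\[
\Cov(z_j^0\mid O_j)^{-1}\preceq\bGamma^{-1}+2(\bs\beta_j'\bSigma_\eta^{-1}\bs\beta_j)\bI_T\preceq(1+48\epsilon^2)\bGamma^{-1},
\]
and $E(L^2)\le e^{49T\epsilon^2}=(pm)^{49c_1^2}$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{tm3}.} It suffices to prove a lower bound for each term separately, truncated at one.

For the first term, take $\bB=\mb 0$ and let the regressors be independent basic series. Let $\bx$ have entries $\pm\theta p_0^{-1/2}$ on the last group of coordinates and zeros elsewhere, where $\theta\le1$. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{tsybakov2009}, there are at least $2^{p_0/8}$ such vectors, any two of which differ in at least $p_0/8$ entries. Their distances lie in $[\theta/\sqrt2,2\theta]$. Revealing $\{\bs\phi_t\}$ shows that the divergence between any two of the models is at most $2Td_1^2\theta^2$. By Fano's inequality, any rule for selecting the true model errs with probability at least $1-(2Td_1^2\theta^2+\log2)/(p_0\log2/8)$ under one of them. This exceeds $1/2$ for large $p$ if $\theta=c\min(1,p^{\delta_1/2}T^{-1/2})$ with $c$ small. Since $D$ is a metric, (\ref{sep}) gives the first term in both parts.

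For the other terms we compare two mixtures $\bar P_+$ and $\bar P_-$ as in Lemma \ref{lm5}, with $\bx=\pm\theta\bu_1$. Let $\bB_\pm=[\bs\beta_1,\dots,\bs\beta_N]$ be their coefficient matrices, and let $g_k$ be the lag-$k$ autocovariance of a basic series. Then
\begin{equation}\label{covy}
\Cov(\by_t,\by_{t-k})=g_k\{\bB_\pm(\bI_N+\epsilon^2\mb 1\mb 1')\bB_\pm'+d_1^2\bA_{\bx}\bA_{\bx}'\}+1_{\{k=0\}}\bSigma_n .
\end{equation}
With $d=d_1\wedge d_2$ and $\kappa\in(0,1]$, consider three choices of $\bB_\pm$ and an associated number $\Theta$.

(1) Let $N=\lceil s^*p^{1/2}/d\rceil$ and $\bs\beta_j=\kappa\epsilon d(\ba_1\mp\bu_1)$. Put $\Theta=\epsilon^2d^2(N+N^2\epsilon^2)\asymp\mu d+\mu^2$.

(2) Let $N=s^*$ and $\bs\beta_j=\kappa\epsilon(d_1\ba_1\mp d_2\bu_1)$. Put $\Theta=\epsilon^2d_1d_2(N+N^2\epsilon^2)\asymp d_1d_2\psi_T$.

(3) Let $N=2p_0s^*$. Give each row in the support of $\ba_1$ its own $s^*$ regressors with coefficient $\kappa\epsilon$, and each row in the support of $\bu_1$ its own $s^*$ regressors with coefficient $\mp\kappa\epsilon$. Then $\bB_\pm\bB_\pm'$ is diagonal and $\bB_\pm\mb 1=\kappa\epsilon s^*p_0^{1/2}(\ba_1\mp\bu_1)$. Put $\Theta=\epsilon^4s^{*2}p_0\asymp\mu^2$.

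In each case the only part of the braces in (\ref{covy}) that depends on the sign is
\[
\pm(d_1^2\theta-\kappa^2\Theta)(\ba_1\bu_1'+\bu_1\ba_1').
\]
Take $\theta=\min(1,\Theta/d_1^2)$ and $\kappa^2=d_1^2\theta/\Theta$. The Gaussian process $\{\by_t\}$ then has the same law under both signs, so $\bar P_+$ and $\bar P_-$ share the same $Q$.

In choice (1), each row of $\bB_\pm$ has $\ell_1$-norm at most $N\epsilon dp_0^{-1/2}\le Cc_1s^*\tau$, so the models lie in $\mathcal P$ if $c_1$ is small. In choices (2) and (3) they lie in $\mathcal P_0$. To apply Lemma \ref{lm5}, write $\|\bs\beta\|_*^2=\bs\beta'\bSigma_\eta^{-1}\bs\beta$. The matrix $\bSigma_\eta$ dominates each of $\bI_p$, $d_2^2\bu_1\bu_1'$ and $d_1^2(\ba_1+\bx)(\ba_1+\bx)'$. Therefore
\[
\|\bs\beta\|_*\le\|\bs\beta\|_2,\qquad\|\bu_1\|_*\le1/d_2,\qquad\|\ba_1\|_*\le1/d_1+\theta/d_2 .
\]
This gives $\|\bs\beta_j\|_*\le3\epsilon$ in choice (1) and $\|\bs\beta_j\|_*\le\epsilon$ in choice (3). In choice (2), $N\epsilon^2\le\psi_T\le1$ implies $\theta d_1/d_2\le2$, so $\|\bs\beta_j\|_*\le4\epsilon$.

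We use choice (1) for part (i) and choices (2) and (3) for part (ii). The conditions on $m$ give $N/M\le C(pm)^{-\gamma}$. If $49c_1^2<\gamma$, Lemma \ref{lm5} and Pinsker's inequality show that the total variation distance between $\bar P_+$ and $\bar P_-$ tends to zero. By (\ref{sep}), their loading spaces are at least $\theta r^{-1/2}$ apart. Any estimator therefore has error at least $\theta r^{-1/2}/2$ with probability at least $1/2-o(1)$ under one of the mixtures, and hence under one of its components. By (\ref{rho}), the values of $\Theta/d_1^2$ are of the orders claimed. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{tm4}.} Use (\ref{fam}) with $\bx=\mb 0$, let the regressors be independent basic series, and set $b_{ij}=1$ for $j\le s^*$ and $b_{ij}=0$ otherwise. Let $\bZ_0$ be the $T\times s^*$ matrix of relevant regressors and $\mb S=\bZ_0'\bZ_0/T$. Since $s^*/T\to0$, a net argument gives $\|\mb S-\bI\|_2=o_p(1)$. Let $\bP$ be the projector onto the orthogonal complement of $\mathcal M(\bZ_0)$, let $\mb q=\bZ_0\mb S^{-1}\mb 1$, and let $\mb X=[\bfeta_1,\dots,\bfeta_T]$ have rows $\mb X_i'$.

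For row $i$, consider the coefficient vector equal to $\mb 1+\mb S^{-1}(\bZ_0'\mb X_i/T-\lambda\mb 1/2)$ on the first $s^*$ coordinates and zero elsewhere. As in Lemma \ref{lm1}(c), w.p.a.1 these coordinates are within $C(s^*)^{1/2}\tau\to0$ of one for all $i$, and so are positive. The residual vector is $\mb r_i=\bP\mb X_i+\lambda\mb q/2$, and $2\bZ_0'\mb r_i/T=\lambda\mb 1$. W.p.a.1, $\max_i\|\mb r_i\|_2^2/T$ is bounded by a constant that does not depend on $C_\lambda$. The other regressors are independent of the $\mb r_i$, so for large $C_\lambda$ their inner products with all $\mb r_i$ are below $T\lambda/2$ in absolute value w.p.a.1. The Karush--Kuhn--Tucker conditions thus hold. Since Lasso residuals are unique, the residual matrix is $\mb R=\mb X\bP+\lambda\mb 1_p\mb q'/2$.

We have $\check\bSigma(1)=\mb R\mb J\mb R'/T$, where $\mb J$ is the lag-one shift matrix multiplied on both sides by the centering projector. The matrix $\mb J_1=\bP\mb J\bP$ has norm at most one, is independent of $\mb X$, and differs from the shift by a matrix of rank at most $2s^*+2$. Write $\mb X=d_1\ba_1\bs\phi'+d_2\bu_1\mb g'+\mb E$, where $\mb g$ and $\mb E$ have independent standard normal entries. Conditional means and variances give
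\[
\bs\phi'\mb J_1\bs\phi/T=1/4+o_p(1),\qquad \mb g'\mb J_1\mb g/T=O_p(s^*/T+T^{-1/2}).
\]
They also show that the cross terms in $\mb X\mb J_1\mb X'/T$ are $O_p\{d_1(p/T)^{1/2}\}$, because $d_2\le d_1\le p^{1/2}$. The Hanson--Wright inequality and a net give $\|\mb E\mb J_1\mb E'/T\|_2=O_p\{s^*/T+(p/T)^{1/2}+p/T\}$. Next, $\|\mb q-\bZ_0\mb 1\|_2=o_p\{(Ts^*)^{1/2}\}$ and $\bZ_0\mb 1/(s^*)^{1/2}$ is a basic series, so $\mb q'\mb J\mb q/T=s^*\{1/4+o_p(1)\}$. By conditional second moments, the two cross terms between $\mb X\bP$ and $\lambda\mb 1_p\mb q'/2$ in $\check\bSigma(1)$ are $O_p\{p\tau(s^*/T)^{1/2}\}$.

By hypothesis $d_1(p/T)^{1/2}=o(p\psi_T)$. The quantities $ps^*/T$ and $p\tau(s^*/T)^{1/2}$ are also $o(p\psi_T)$. With $\bs\iota=p^{-1/2}\mb 1_p$, we conclude that, in operator norm,
\[
\check\bSigma(1)=\alpha_1\ba_1\ba_1'+\alpha_2\bs\iota\bs\iota'+o_p(p\psi_T),\qquad \alpha_1\asymp d_1^2,\quad\alpha_2\asymp p\psi_T\quad\text{w.p.a.1}.
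\]
The angle $\varphi$ between $\ba_1$ and $\bs\iota$ satisfies $\cos\varphi\to3^{-1/2}$. The two nonzero eigenvalues of $\alpha_1\ba_1\ba_1'+\alpha_2\bs\iota\bs\iota'$ differ by
\[
G=\{(\alpha_1+\alpha_2)^2-4\alpha_1\alpha_2\sin^2\varphi\}^{1/2}\asymp\alpha_1+\alpha_2 .
\]
The angle $\vartheta$ between its leading eigenvector and $\ba_1$ satisfies $G\sin2\vartheta=\alpha_2\sin2\varphi$. Hence $\sin\vartheta\ge c\alpha_2/(\alpha_1+\alpha_2)\asymp\min(1,p^{\delta_1}\psi_T)$. By Wedin's theorem \citep{stewart1990}, the remainder moves the leading left singular vector by $o_p(\alpha_2/G)$, which is of smaller order. That singular vector is $\check\bA_1$, and the result follows. $\Box$

\end{document}
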